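\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Af}{\mathfrak A}
\newcommand{\dep}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{No shallow model to solve them all:\\ depth lower bounds for 2BSDE families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
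Neural operators of logarithmic depth and polynomial size are known to solve certain semi-linear families of second-order backward stochastic differential equations (2BSDEs) with random terminal time. We show that control of a degenerate volatility obstructs such rates, already for a constant-coefficient Bellman equation in a three-dimensional ball. To reach accuracy $\eps$, a monotone neural operator needs depth $\eps^{-c}$ or size $\exp(\eps^{-c})$. For arbitrary neural operators, the optimal sum of depth and logarithmic size is polynomially equivalent to the depth needed to evaluate general Boolean circuits. Both results persist in dimension six when only the terminal condition varies. We also construct one smooth, polynomial-time computable source whose solution is $\mathsf{EXP}$-hard, and hence not computable in polynomial time.
\end{abstract}

\section{Introduction}

Let $d\ge3$, let $\Dc\subset\R^d$ be non-empty, bounded and open, and let $\Af$ be a compact set of symmetric positive semi-definite matrices with positive trace. For $x\in\Dc$, let $\mathcal P(x)$ be the set of laws of continuous martingales $X$ with $X_0=x$ and $\dd\langle X\rangle_t/\dd t\in\Af$, and let $\tau$ be the exit time from $\Dc$. We study the family of 2BSDEs
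\begin{equation}\tag{2BSDE}
Y_{t\wedge\tau}=g(X_\tau)+\int_{t\wedge\tau}^\tau f_0(X_s)\dd s-\int_{t\wedge\tau}^\tau Z_s\cdot\dd X_s+K_\tau-K_{t\wedge\tau},\quad \mathbb P\text{--a.s. for all }\mathbb P\in\mathcal P(x),
\end{equation}
indexed by a source $f_0$ and a terminal condition $g$. Here $K$ is non-decreasing and minimal in the sense of \cite{STZ,LRTY}. The initial value is
\begin{equation}\label{eq:value}
u(x)=\Gamma^+(f_0,g)(x):=\sup_{\mathbb P\in\mathcal P(x)}\E^{\mathbb P}\bigg[g(X_\tau)+\int_0^\tau f_0(X_s)\dd s\bigg],
\end{equation}
and we take this formula as the definition of the solution operator $\Gamma^+$. The associated PDE is
\begin{equation}\label{eq:pde}
\tfrac12\sup_{a\in\Af}\Tr[a\nabla^2u]=-f_0\ \text{ in }\Dc,\qquad u=g\ \text{ on }\partial\Dc.
\end{equation}
A smooth solution of \eqref{eq:pde} also solves the 2BSDE in the formulation of \cite{CSTV}.

\medskip
Furuya, Kratsios, Possama\"i and Raoni\'c \cite{FKPR} proposed to solve a whole 2BSDE family with one neural operator (NO). For fully non-linear generators they obtain approximability without a rate. For a semi-linear class with small data they obtain depth $O(\log(1/\eps))$ and size polynomial in $1/\eps$. Since 2BSDEs were introduced to handle non-linearity in the Hessian, the natural question is whether such rates survive when the volatility is controlled. The operator \eqref{eq:value} looks like a favourable case. It is convex, order-preserving and Lipschitz in the uniform norm, the coefficients are constant, and the expected horizon is bounded.

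\medskip
We show that it is nevertheless inherently sequential once the volatility may degenerate to three independent directions.
\begin{enumerate}
\item[$(i)$] Every monotone NO, that is, one which obeys the comparison principle layer by layer, needs depth $\eps^{-c}$ or size $\exp(\eps^{-c})$, however non-local its kernels are (Theorem \ref{thm:mono}). No complexity hypothesis is used.
\item[$(ii)$] Shallow NOs of any kind would give shallow circuits for every polynomial-time computation. For a model equation the converse holds too (Theorem \ref{thm:general}).
\item[$(iii)$] A single smooth source can make $u$ provably impossible to compute in polynomial time (Theorem \ref{thm:exp}).
\end{enumerate}
Statements $(i)$ and $(ii)$ also hold with $f_0=0$ for a model equation in dimension six. With a source, the lower bounds extend to uniformly elliptic equations whose ellipticity constant is at most $\eps^3$. We claim no lower bound for a fixed uniformly elliptic generator as $\eps\to0$.

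\medskip
The mechanism is simple. A martingale has no drift, but if it is confined to a half-line and starts near the endpoint, it reaches that endpoint before leaving $\Dc$ with probability close to one. Half-lines therefore act as one-way wires, and bounded segments act as fair coins. We wire an arbitrary acyclic Markov decision process into $\Dc$ and use the source to keep $X$ on the wires. After doubling the coordinates, the terminal condition alone can do this. Precision is the remaining issue. Encoding an AND gate by an average halves the signal at each gate, which gives hardness only at exponentially small $\eps$. We need decision processes that are hard at a \emph{constant} gap.

\subsection{Related literature}

Logarithmic or polylogarithmic depth is known for linear elliptic problems \cite{MS} and for semi-linear problems solved by Picard iteration \cite{FK,FTO,FKPR}. Kratsios et al.\ \cite{KBK} derive network upper bounds from algorithms in general. The lower bounds of Lanthaler and Stuart \cite{LS} concern the worst operator in a smoothness class, and those of Schaeffer \cite{Sch} count parameters over a class of equations. To our knowledge, Theorem \ref{thm:mono} is the first polynomial depth lower bound for a class of non-local NOs on one explicit PDE.

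\medskip
In real complexity theory, Poisson's equation corresponds to $\#\mathsf P$ \cite{KSZ} and Lipschitz ordinary differential equations to $\mathsf{PSPACE}$ \cite{Kaw}. These results, like those of \cite{FGZ} for data given by networks, imply intractability only under unproved hypotheses. Turing-complete flows \cite{CMPP} use unbounded time. Theorem \ref{thm:exp} is unconditional and concerns a stable boundary-value problem.

\medskip
Several of our tools are borrowed. Exact solution of finite decision processes is $\mathsf P$-complete \cite{PT}, and the constant-gap version follows from the interactive proofs of Goldwasser, Kalai and Rothblum \cite{GKR}. That reduction is not monotone, so $(i)$ needs a different hard instance. To analyse it we adapt the method of Raz and McKenzie \cite{RM}, which builds on \cite{KW}, following the presentation in \cite{GPW} and the treatment of real gates in \cite{BEGJ}. The closure argument in Lemma \ref{lem:adv} is of a kind common in proof complexity \cite{AR}. Orthant test functions and interpolation from a grid are standard in the theory of separate convexity \cite{Tar,MP}. Our upper bounds use Krylov's mollification argument \cite{Kry} and shifted rounding as in \cite{SZ}.

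\section{Preliminaries}

\subsection{Notation}

We write $B_r$ for the open Euclidean ball of radius $r$ centred at the origin, and $e_1,\dots,e_d$ for the canonical basis. We fix an integer $k\ge1$. Constants $C,c>0$ may change from line to line and depend only on $d$, $k$, $\Dc$, $\Af$ and the dictionary below. A function is \emph{polynomial-time computable} if its value at a dyadic point can be found within $2^{-m}$ in time polynomial in $m$ and in the length of the point. Since $|X|^2-\Tr\langle X\rangle$ is a martingale, $\tau$ has exponential tails, uniformly over $\mathcal P(x)$.

\subsection{Deep learning}

Fix a finite \emph{dictionary} of Lipschitz, polynomial-time computable maps $\R^2\to\R$ which contains $(s,t)\mapsto s$ and $(s,t)\mapsto\max\{s,t\}$. An \emph{activation layer} groups its inputs in pairs and applies a member of the dictionary to each pair. A \emph{network} alternates affine maps and activation layers.

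\begin{definition}[Neural operator]
An NO sends $v_0=(f_0,g)|_{\Dc}$ to the scalar function $\Gamma(f_0,g)=v_L$, where
\[
v_{\ell+1}(x)=\sigma_\ell\bigg(W_\ell(x)v_\ell(x)+\int_{\Dc}k_\ell(x,y)v_\ell(y)\dd y+b_\ell(x)\bigg),\quad 0\le\ell<L.
\]
Here $\sigma_\ell$ is an activation layer and $W_\ell,k_\ell,b_\ell$ are networks with at most $L$ layers. We call $L$ the \emph{depth}. The NO has \emph{size} $N\ge2$ if it has at most $N$ parameters, each at most $N$ in absolute value. It is \emph{monotone} if all $W_\ell(x)$ and $k_\ell(x,y)$ have non-negative entries and all $\sigma_\ell$ are non-decreasing.
\end{definition}

The width is unrestricted. Residual connections and trainable mixtures of activations cost a constant factor in depth, so the class contains the Kolmogorov--Arnold NOs of \cite{FKPR} built from splines and $C^1$ Daubechies wavelets. Unlike \cite{FKPR}, we keep track of the magnitude of the weights. Monotone NOs are the analogue of monotone schemes \cite{BS}. Value iteration is an example, and so is Picard iteration with a non-negative kernel and a non-decreasing non-linearity.

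\medskip
Given a set $\Xc$ of data, let $\dep(\eps)$ be the infimum of $L+\log N$ over all NOs with
\[
\sup_{(f_0,g)\in\Xc}\ \sup_{x\in\Dc}\big|\Gamma(f_0,g)(x)-\Gamma^+(f_0,g)(x)\big|\le\eps,
\]
and let $\dep_+(\eps)$ be the same infimum over monotone NOs. Logarithmic depth and polynomial size together mean $\dep(\eps)=O(\log(1/\eps))$.

\subsection{Circuits and decision graphs}

All gates have at most two inputs. Let $\mathsf D(n)$ be the least number such that every Boolean circuit with at most $n$ nodes is equivalent to a circuit of depth at most $\mathsf D(n)$. It is known that $\mathsf D(n)=O(n/\log n)$ \cite{PV}. No bound of the form $n^{o(1)}$ is known or expected. A \emph{monotone real circuit} has real constants, and its gates are arbitrary non-decreasing real functions.

\begin{definition}[Decision graph]
A decision graph has vertices $1,\dots,n$, and each edge $v\to w$ has $v<w$. Vertex $n$ is the \emph{target}. Every other vertex is a \emph{choice} or a \emph{chance} vertex, and vertex $1$ is a choice vertex. A choice vertex has at least one outgoing edge, and all of them lead to chance vertices. A chance vertex has exactly one incoming edge and two outgoing edges, possibly parallel, which lead to choice vertices or to the target.

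A \emph{switch vector} $\omega$ assigns $\omega_v\in\{0,1\}$ to each chance vertex. Set $\val(n)=1$ and
\[
\val(v)=\max_{v\to w}\val(w)\ \text{ at choice vertices},\qquad
\val(v)=\frac{\omega_v}2\sum_{v\to w}\val(w)\ \text{ at chance vertices}.
\]
We call $\omega$ \emph{safe} if $\val(1)=1$, and \emph{unsafe} if $\val(1)\le3/4$.
\end{definition}

\section{Main results}

The \emph{axis model} is $\Dc=B_1$ with $\Af=\{e_1e_1^\top,\dots,e_de_d^\top\}$. Its equation is $\frac12\max_i\partial_{ii}u=-f_0$.

\begin{setting}\label{set}
One of the following holds.
\begin{enumerate}
\item[{\rm(S)}] Source family. We have $d\ge3$, and $\Af$ contains positive multiples of $\xi_i\xi_i^\top$ for three linearly independent vectors $\xi_i\in\mathbb Q^d$. The data are $\Xc=\{(f_0,0):\|f_0\|_{C^k(\R^d)}\le1\}$.
\item[{\rm(T)}] Terminal family. We are in the axis model with $d\ge6$. The data are $\Xc=\{(0,g):\|g\|_{C^k(\R^d)}\le1\}$.
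\end{enumerate}
\end{setting}

Besides the axis model, (S) covers three or more assets with unit volatilities and completely unknown correlations, and the equation $\frac12\lambda_{\max}(\nabla^2u)=-f_0$.

\subsection{Representation of decision graphs by 2BSDEs}

\begin{theorem}[Embedding]\label{thm:embed}
In Setting \ref{set} there is $C_0$ with the following property. Put $\eps_n=n^{-C_0}$. For every decision graph with $n$ vertices there are $x_*\in\Dc$, $\theta\in\R$ and data $a^\omega\in\Xc$ such that
\[
\Gamma^+(a^\omega)(x_*)\ge\theta+3\eps_n\ \text{ if $\omega$ is safe},\qquad
\Gamma^+(a^\omega)(x_*)\le\theta-3\eps_n\ \text{ if $\omega$ is unsafe}.
\]
The non-zero component of $a^\omega$ has the form
\begin{equation}\label{eq:form}
c_0(x)+\sum_{1\le j\le n^{C_0}}c_j(x)\max_{v\in I_j}\omega_v,
\end{equation}
where $c_j\ge0$ for $j\ge1$, the $I_j$ are sets of chance vertices, and neither depends on $\omega$. In case {\rm(S)}, the same conclusion holds with $\Af+\kappa\mathrm I_d$ in place of $\Af$, for every $0\le\kappa\le\eps_n^3$.
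\end{theorem}

\subsection{Infeasible rates}

\begin{theorem}[Monotone neural operators]\label{thm:mono}
In Setting \ref{set}, $\dep_+(\eps)\ge\eps^{-c}$ for all small $\eps$. In the axis model, also $\dep_+(\eps)\le\eps^{-C}$ for all small $\eps$.
\end{theorem}

\begin{theorem}[Arbitrary neural operators]\label{thm:general}
In Setting \ref{set},
\[
\mathsf D(n)\le C\big(\dep(n^{-C})+\log n\big)^C,\quad n\ge2.
\]
In the axis model, conversely, $\dep(\eps)\le C\big(\mathsf D(\eps^{-C})+\log(1/\eps)\big)$ for all small $\eps$.
\end{theorem}

Thus, in the axis model, $\dep(\eps)$ is polylogarithmic in $1/\eps$ if and only if $\mathsf D(n)$ is polylogarithmic in $n$. Likewise, $\dep(\eps)=\eps^{-o(1)}$ if and only if $\mathsf D(n)=n^{o(1)}$. Extending the rates of \cite{FKPR} to this one equation, with polynomially bounded weights, would give circuits of polylogarithmic depth for every problem in $\mathsf P$. Removing monotonicity from Theorem \ref{thm:mono} would prove that no such circuits exist.

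\medskip
The lower bounds use accuracy only at the point $x_*$, so they apply to models that output $Y_0$ alone. In case (S) they hold with the same constants when $\dep_+(\eps)$ and $\dep(\eps)$ refer to $\Af+\kappa\mathrm I_d$ with $0\le\kappa\le\eps^3$. For these uniformly elliptic equations, a monotone NO of accuracy $\kappa^{1/3}$ therefore has $L+\log N\ge\kappa^{-c}$ when $\kappa$ is small.

\subsection{A single intractable 2BSDE}

\begin{theorem}\label{thm:exp}
In case {\rm(S)} there is a polynomial-time computable $f_0\in C_c^\infty(\Dc)$ such that the following problem for $u=\Gamma^+(f_0,0)$ is $\mathsf{EXP}$-hard: given a rational $x\in\Dc$ and $m$ in unary, find $u(x)$ within $2^{-m}$. In particular, this problem has no polynomial-time algorithm.

Suppose moreover that $\Dc=B_1$, and that for every small $\eps$ some NO of size at most $(\log(1/\eps))^C$ satisfies $\|\Gamma(f_0,0)-u\|_\infty\le\eps$. Then $\mathsf{EXP}=\mathsf{PSPACE}$.
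\end{theorem}

\appendix

\section{Proof of PDE results}

\subsection{Wiring a decision graph}\label{s:wire}

Fix a decision graph and a switch vector. Let $\delta_0$ be a small constant. Let $h$ be the largest power of $1/2$ such that $\delta:=6nh\le\delta_0/n$.

Each edge $e$ touches exactly one chance vertex $v$. Give it the \emph{height} $s_e=3v$ if it enters $v$, and give the two edges leaving $v$ the heights $3v-1$ and $3v+1$. All heights are distinct. At a choice vertex $w$, incoming heights are below $3w$ and outgoing heights are above $3w$. In units of $2h$, define the following \emph{pieces} in $\R^3$:
\begin{align*}
P_v&=\{(v,v)\}\times(-\infty,\max\nolimits_{e\text{ leaving }v}s_e]&&\text{for a choice vertex }v,\\
P_v&=\{(v,v)\}\times[3v-1,3v+1]&&\text{for a chance vertex $v$ with }\omega_v=1,\\
P_n&=\{(n,n)\}\times\R,\\
P'_e&=(-\infty,w]\times\{v\}\times\{s_e\},\quad P''_e=\{w\}\times(-\infty,w]\times\{s_e\}&&\text{for an edge }e:v\to w.
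\end{align*}
Let $S$ be their union, and let $x_*$ be the point $(1,1,3)$ in the same units. Parallel pieces lie on distinct lines. Two pieces can meet only at the points $(v,v,s_e)$, $(w,v,s_e)$ and $(w,w,s_e)$ of an edge $e:v\to w$. In the original units, these points lie in $[0,\delta]^3$.

\medskip
\emph{The safe strategy.} Suppose $\omega$ is safe, and start at $x_*$. At a choice vertex $v$ of value $1$, pick an edge $e:v\to w$ with $\val(w)=1$ and diffuse along $e_3$ until height $s_e$ is reached. To traverse an edge $e:v\to w$, diffuse along $e_1$ until the first coordinate is $w$, and then along $e_2$ until the second is $w$. A chance vertex of value $1$ has $\omega_v=1$ and two successors of value $1$. There, diffuse along $e_3$ until an end of $P_v$ is reached, and traverse the corresponding edge. At the target, diffuse along $P_n$. This martingale never leaves $S$, and makes at most $3n$ moves.

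\begin{lemma}\label{lem:V}
There is a continuous $V_0:S\to\R$, concave on each piece and affine on each edge of $h\Z^3$ contained in $S$, such that $V_0(x_*)=\val(1)$, $V_0(x)=1+x_3-\delta$ on $P_n$, and $0\le V_0\le1$ on all other pieces.
\end{lemma}

\begin{proof}
On a choice piece put $V_0=\val(v)$. On a chance piece let $V_0$ be affine, with value $\val(w)$ at the end where the edge to $w$ leaves. Its value at the midpoint is then $\val(v)$.

For $e:v\to w$, put $c_e=\val(v)$ if $v$ is a choice vertex, and $c_e=\val(w)$ otherwise. Let $V_0=c_e$ on $P'_e$, and on $P''_e$ up to its intersection with $P'_e$. From there, interpolate affinely to the endpoint of $P''_e$. The value prescribed at that endpoint is $\val(w)$ if $w<n$, and $1+x_3-\delta$ if $w=n$. It is at most $\val(w)\le c_e$, which gives concavity. The definitions agree wherever pieces meet.
\end{proof}

\subsection{Proof of Theorem \ref{thm:embed} for the source family}

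After a rational affine change of coordinates, we may assume that $\xi_i$ is parallel to $e_i$ and that $[-2,2]^d\subset\Dc$. Regard $S$ as a subset of $\R^3\times\{0\}\subset\R^d$. Fix a smooth, polynomial-time computable $\chi:\R\to[0,1]$, supported in $(-3/4,3/4)$, whose integer translates sum to one. Put $\chi^\eta_z(x)=\prod_i\chi((x_i-z_i)/\eta)$. With $\eta=h^6$, define the penalty
\[
p=\sum_{z\in(\eta\Z^d\cap B_{3/2})\setminus S}\chi^\eta_z.
\]
It is supported in $(-2,2)^d$, vanishes on $S$, and satisfies $\|p\|_{C^j}\le C_j\eta^{-j}$ for every $j$. The function $-p$ has the form \eqref{eq:form}. Writing $r(x)=\dist(x,S)$, we have
\begin{equation}\label{eq:rp}
r\le\sqrt d\,h^6+2p\quad\text{on }B_1.
\end{equation}

\begin{lemma}\label{lem:sound}
Let $\omega$ be unsafe, and let $\rho$ be the exit time from $B_1$. Let $X$ be any continuous martingale starting at $x_*$ with $c\le\dd\Tr\langle X\rangle_t/\dd t\le C$. Then $\E\int_0^\rho p(X_t)\dd t\ge c'h^5$, for a constant $c'>0$.
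\end{lemma}

\begin{proof}
Put $V=V_0-1-(x_1+x_2+x_3)$ on $S$. Then $V(x_*)\le-1/4$, and $V\ge-3\delta$ on $P_n$. On the other pieces, a point at distance $O(h)$ from $\partial B_1$ has one coordinate below $-1+C\delta$ and the others in $[0,\delta]$. Hence $V\ge-C\delta$ at all points of $S$ near $\partial B_1$. We extend $V$ to a function that is almost concave near $S$.

\emph{Step 1: a first extension.} For $z\in h\Z^d\cap S$, put
\[
\varphi_z(x)=V(z)+\sum_i\psi_{z,i}(x_i-z_i).
\]
Here $\psi_{z,i}$ is linear on each half-line, vanishes at $0$, and reproduces the increments of $V$ on the lattice edges of $S$ at $z$ in direction $i$. It is taken linear if there is one such edge, and zero if there is none. Each $\varphi_z$ is concave and $C/h$-Lipschitz. For $z\notin S$, put $\varphi_z=0$. The function $\varphi^0=\sum_z\chi^h_z\varphi_z$ equals $V$ on $S$, and $\varphi^0\ge-C\del�ta$ on $\partial B_1$. On $B_2$, in the sense of distributions,
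\[
\nabla^2\varphi^0\le R:=\sum_z\big(\nabla\chi^h_z\otimes\nabla\varphi_z+\nabla\varphi_z\otimes\nabla\chi^h_z+\varphi_z\nabla^2\chi^h_z\big),\qquad|R|\le Ch^{-2}.
\]

Suppose $r(x)\le h/8$, and let the nearest point $y\in S$ lie on the lattice edge $E=[z,z']$ of direction $j$. Near $x$, only $\chi^h_z$ and $\chi^h_{z'}$ can be non-zero. They sum to one and depend on $x_j$ alone. So $R(x)=0$ unless $y$ lies in the middle half of $E$. In that case, $\varphi_z-\varphi_{z'}$ is independent of $x_j$ near $x$ and vanishes on $E$. With $\Pi_j=\mathrm I_d-e_je_j^\top$, this gives, for almost every such $x$,
\begin{equation}\label{eq:R}
\xi^\top R(x)\xi\le Ch^{-2}|\xi_j||\Pi_j\xi|+Ch^{-3}r|\xi|^2\le\big(\tfrac18+Ch^{-3}r\big)|\xi|^2+M|\Pi_j\xi|^2,\quad M:=Ch^{-4}.
\end{equation}
If $E\not\subset B_{1/2}$, then $\varphi_z=\varphi_{z'}$ and $R(x)=0$.

\emph{Step 2: a transversal correction.} For each lattice edge $E\subset S\cap B_{1/2}$, take a smooth cut-off $\zeta_E\ge0$ at scale $h$. It equals one on the middle half of $E$ and is supported within distance $h/5$ of that half, so it vanishes near all other edges. Put $q=\sum_E\zeta_E|\Pi_j(x-z)|^2$, where $j$ is the direction of $E$ and $z$ is an endpoint.

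Then $q=0$ on $S$ and near $\partial B_1$, while $|\nabla^2q|\le C$ and $|\nabla^3q|\le C/h$. Moreover, $\nabla^2q\ge0$ on $S$, with $\nabla^2q=2\Pi_j$ on the middle halves. Set $\varphi=\varphi^0-Mq$. For $r\le h/8$, combine \eqref{eq:R} with $\nabla^2q(x)\ge\nabla^2q(y)-Ch^{-1}r\,\mathrm I_d$. For $r>h/8$, use $\nabla^2\varphi\le Ch^{-4}\mathrm I_d$. In both cases,
\[
\nabla^2\varphi\le\big(\tfrac18+Ch^{-5}r\big)\mathrm I_d\quad\text{on }B_2.
\]

\emph{Step 3: verification.} Apply It\^o's formula to mollifications of $\varphi$ and pass to the limit. Since $\E\Tr\langle X\rangle_\rho\le1$, inequality \eqref{eq:rp} yields
\[
-C\delta\le\E\varphi(X_\rho)\le-\tfrac14+\tfrac12\big(\tfrac18+Ch\big)+Ch^{-5}\,\E\int_0^\rho p(X_t)\dd t.
\]
The claim follows when $\delta_0$ is small.
\end{proof}

Take $f_0=-c\eta^kp$, with $c$ small enough that $(f_0,0)\in\Xc$. If $\omega$ is unsafe, Lemma \ref{lem:sound} gives $u(x_*)\le-ch^{5+6k}\le-7\eps_n$ for large $C_0$. This holds for all $\kappa\in[0,1]$.

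If $\omega$ is safe, follow the safe strategy until it reaches a face of $[-2,2]^d$. From then on, diffuse along one of $e_1,e_2,e_3$ that is parallel to this face. Then $f_0(X_t)=0$ for all $t$, so $u(x_*)=0$.

For $\Af+\kappa\mathrm I_d$, use $X+\sqrt\kappa B$ in the original coordinates, where $B$ is an independent Brownian motion. The expected cost is at most $C\sqrt\kappa\,\E\int_0^\tau|B_t|\dd t\le C\sqrt\kappa\le\eps_n$. We may therefore take $\theta=-4\eps_n$.\qed

\subsection{Proof of Theorem \ref{thm:embed} for the terminal family}

We use six coordinates $z=(x,x')\in\R^3\times\R^3$. On $B_1$, the data will not depend on any others. Let $P$ be a piece whose $i$-th coordinate ranges over an interval $I$, and whose other coordinates are frozen at values $p_j$. Lift it to
\[
\widetilde P=\{(x,x'):x\in P,\ x'_i\in I',\ x'_j=p_j\text{ for }j\ne i\},
\]
where $I'=\R$ for chance pieces and $I'=I$ otherwise. Let $\widetilde S$ be the union of the lifted pieces. The closed orthant with corner $z$ and signs $\sigma\in\{\pm1\}^6$ is $\{y:\sigma_i(y_i-z_i)\ge0\text{ for all }i\}$.

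\begin{lemma}\label{lem:orth}
Every $z\notin\widetilde S$ is the corner of a closed orthant disjoint from $\widetilde S$.
\end{lemma}

\begin{proof}
Suppose all closed orthants at $z=(x,x')$ meet $\widetilde S$. In each pair $(x_j,x'_j)$, give the sign $+$ to the larger entry and $-$ to the other, breaking ties arbitrarily. Let $(y,y')\in\widetilde P$ lie in this orthant. Then $x_j$ and $x'_j$ lie between $y_j$ and $y'_j$ for every $j$. Unless $P$ is a chance piece, this already gives $z\in\widetilde P$.

Let $P=P_v$ be a chance piece with interval $I$. Then $x_1=x'_1=x_2=x'_2=2hv$. Keep the signs in the first two pairs, and choose any signs in the third. A lifted piece meeting the new orthant has at least one of its first two pairs frozen, necessarily at $2hv$. The only such pieces are $P_v$, the piece $P''_e$ of the edge entering $v$, and the pieces $P'_e$ of the edges leaving $v$. On all of them the third coordinate lies in $I$. Using both signs for $x_3$ gives $x_3\in I$, and so $z\in\widetilde P_v$.
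\end{proof}

Define
\[
\Psi(z)=h^{-6}\sum_{(y,\sigma)}\ \prod_{i=1}^6\big(\sigma_i(z_i-y_i)\big)^+.
\]
The sum runs over the $y\in h\Z^6\cap[-3,3]^6$ and signs $\sigma$ whose \emph{open} orthant misses $\widetilde S$. The function $\Psi$ vanishes on $\widetilde S$, is convex in each variable, and is multi-affine on each lattice cell. Write $\Delta_i\Psi(z)=\Psi(z+he_i)-2\Psi(z)+\Psi(z-he_i)$. For lattice points $z\in[-2,2]^6$, we claim that
\begin{equation}\label{eq:strict}
\Delta_i\Psi(z)\ge1\quad\text{unless }z-he_i,\ z,\ z+he_i\text{ all lie in }\widetilde S.
\end{equation}
Indeed, outside the excepted case, some closed orthant with signs $\sigma$ and corner $z+\sigma_ihe_i$ misses $\widetilde S$. If $z\notin\widetilde S$, translate the orthant given by Lemma \ref{lem:orth}. If $z\in\widetilde S$, apply that lemma to the missing neighbour; its orthant must point away from $z$.

Put $y=z+\sigma_ihe_i-h\sigma$. The set $\widetilde S$ is a union of closed lattice faces. Rounding coordinates in the direction $\sigma$ thus shows that the open orthant at $y$ misses $\widetilde S$ too. The corresponding term of $\Psi$ has second difference $1$ at $z$, which proves \eqref{eq:strict}.

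\medskip
Take $g_*=2x_3^+-16\Psi$, which has the form \eqref{eq:form}, and start at $z_*=(x_*,x_*)$.

\emph{Unsafe case.} At lattice points, put $\varphi(z)=V_0(x)$ on $\widetilde S$ and $\varphi(z)=3$ elsewhere. Interpolate multi-affinely. On $[-2,2]^6$ we have $\Delta_i\varphi\le16$ at lattice points.

In the excepted case of \eqref{eq:strict}, we even have $\Delta_i\varphi\le0$. This is trivial in the $x'$ directions. For the $x$ directions, recall that frozen coordinates and endpoints are multiples of $2h$. Three consecutive collinear points of $h\Z^3\cap S$ therefore lie in one piece, on which $V_0$ is concave.

It follows that $\Phi=\varphi-16\Psi$ is concave in each variable on $[-2,2]^6$. By mollification and It\^o's formula, $\Phi(X_{t\wedge\tau})$ is a supermartingale in the axis model. Lemma \ref{lem:V} gives $\varphi\ge2x_3^+-C\delta$ on $\overline{B_1}$, since $x_3\le\delta$ on every piece except $P_n$. Hence
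\[
\Gamma^+(0,g_*)(z_*)\le\Phi(z_*)+C\delta=\val(1)+C\delta\le\tfrac34+C\delta_0.
\]

\emph{Safe case.} Let $x$ follow the safe strategy. After each move of a coordinate $x_i$, let $x'_i$ diffuse until it equals $x_i$. The process stays in $\widetilde S$, where $g_*=2x_3^+$. By gambler's ruin, each of the at most $6n$ moves before the target leaves $B_1$ with probability at most $C\delta$. Once the target is reached, the expected payoff is $\E[|x_3|+x_3]\ge1-C\delta$. Thus $\Gamma^+(0,g_*)(z_*)\ge1-C\delta_0$.

\medskip
On $B_2$, the function $g_*$ and its Lipschitz constant are bounded by $Ch^{-12}$. Mollify at scale $h^{13}$, multiply by a fixed smooth cut-off equal to one on $\overline{B_1}$ and supported in $B_{3/2}$, and multiply by $h^C$. The result belongs to $\Xc$ and keeps the form \eqref{eq:form}. For small $\delta_0$, the two cases are separated by at least $h^C/8$.\qed

\subsection{Proof of the upper bounds in Theorems \ref{thm:mono} and \ref{thm:general}}

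Consider the axis model, and let $h$ now be a small mesh size. Let $U(x)$ be the value of the controlled walk from $x$ with fair steps $\pm he_i$. It earns $h^2f_0$ per step and $g$ on leaving $B_1$. Thus $U=g$ outside $B_1$, and inside
\begin{equation}\label{eq:scheme}
U(x)=h^2f_0(x)+\max_i\tfrac12\big(U(x+he_i)+U(x-he_i)\big).
\end{equation}
Count $h^2$ units of time per step. For both the walk and the diffusion, $|X_t|^2-t$ is a martingale. From within distance $s$ of the boundary, the expected remaining time is therefore at most $C(s+h)$, and the expected remaining payoff is within $C(s+h)^{1/2}$ of $g$. Using the same steps from two starting points until one walk exits gives
\begin{equation}\label{eq:mod}
|U(x)-U(y)|\le C(|x-y|+h)^{1/2}.
\end{equation}

The diffusion can imitate the walk by moving along $e_i$ until it is displaced by $\pm h$. This gives $u\ge U-Ch^{1/2}$. Conversely, let $U^s$ be a mollification of $U$ at scale $s=h^{1/3}$. By \eqref{eq:scheme} and Taylor's formula,
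\[
\tfrac12\partial_{ii}U^s\le-f_0+Cs+Ch^2s^{-4}\quad\text{on }B_{1-s}.
\]
It\^o's formula up to the exit from $B_{1-s}$, together with \eqref{eq:mod}, gives $u\le U+Ch^{1/6}$.

\medskip
Iterating \eqref{eq:scheme} on $h\Z^d$ for $\lceil h^{-3}\rceil$ steps, starting from $g$, computes $U$ within $Ch$, by Markov's inequality for the exit time. Errors $Ch$ in the samples of $f_0$ and $g$ add a further $Ch$. One integral layer with non-negative hat kernels supplies such samples. Given the resulting values $\widehat U(z)$, output
\[
\max_z\big(\widehat U(z)-h^{-1/2}|x-z|_1\big).
\]
By \eqref{eq:mod}, this is within $Ch^{1/2}$ of $U(x)$. All these operations are monotone, so $h\asymp\eps^6$ gives $\dep_+(\eps)\le\eps^{-C}$.

\medskip
For the other bound, suppose first that the $J\le h^{-C}$ samples are rounded to multiples of $h$. Each of the $O(\log(1/h))$ digits of a rounding of $\widehat U(z)$ then has a Boolean circuit of size $h^{-C}$. It therefore has one of depth $\mathsf D(h^{-C})$, whose size is at most exponential in that depth. Implement its gates by $\max$, $\min$ and $t\mapsto1-t$.

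To round continuously, let $J'=\lceil J/h\rceil$ and $s\in\{1,\dots,J'\}$. For a sample $a$, the digits of $\lfloor a/h+s/J'\rfloor$ are affine functions of the indicators $\mathbf 1\{a/h+s/J'\ge j\}$, $|j|\le C/h$. Replace each indicator by a ramp of width $1/J'$, and clip the digits to $[0,1]$. Each sample is misread for at most one $s$. Run one copy of the circuit for each $s$ and average the outputs. All outputs are bounded and at most a fraction $h$ of them are wrong, so the additional error is $Ch$. This NO has $L+\log N\le C(\mathsf D(h^{-C})+\log(1/h))$.\qed

\section{Proof of complexity results}

\subsection{From neural operators to circuits}

\begin{lemma}\label{lem:circ}
Fix a decision graph with $n$ vertices and an NO of depth $L$, size $N$ and accuracy $\eps_n$. Put $\lambda=L+\log N+\log n$. Then a Boolean circuit of depth $C\lambda^C$ distinguishes safe from unsafe switch vectors. If the NO is monotone, there is a monotone real circuit of depth $C\lambda^4$ whose output at every safe vector exceeds its output at every unsafe vector.
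\end{lemma}

\begin{proof}
The networks $W_\ell,k_\ell,b_\ell$ and their Lipschitz constants are bounded by $(CN)^{CL}$. Put $b=C\lambda^3$. For data in $\Xc$, induction shows that each $v_\ell$ is bounded by $2^b$ and is $2^b$-Lipschitz. It also shows that later layers amplify a uniform error by at most $2^b$.

Partition $\Dc$ into at most $2^{Cb}$ sets of diameter at most $2^{-5b}$. Choose a point in each, with $x_*$ among them, and replace the integrals by the corresponding Riemann sums. The output at $x_*$ changes by at most $\eps_n$.

Write each sum as a balanced binary tree, and feed in the data \eqref{eq:form}. This gives a real circuit in $\omega$ of depth $\Delta\le CLb$. Its gates are additions, multiplications by constants, and members of the dictionary. It is monotone if the NO is. By Theorem \ref{thm:embed}, its output is at least $\theta+\eps_n$ for safe $\omega$ and at most $\theta-\eps_n$ for unsafe $\omega$.

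The constants in this circuit, and the Lipschitz constants of its gates, are at most $2^{Cb}$. It therefore suffices to work with $C\Delta b$ binary digits. Each gate then becomes a Boolean circuit of size polynomial in $\Delta b$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:mono}}

\begin{proposition}\label{prop:hard}
For every large power of two $T$ there is a decision graph with at most $T^C$ vertices with the following property. Every monotone real circuit whose output at every safe vector exceeds its output at every unsafe vector has depth at least $T/8$.
\end{proposition}

Given $\eps$, choose $T\ge\eps^{-c}$ such that this graph satisfies $\eps\le\eps_n$. Lemma \ref{lem:circ} then gives $T/8\le C(L+\log N+\log T)^4$, which proves the lower bound. It remains to prove the proposition.

\subsubsection{A labelling problem}

Take layers $0,\dots,T$ of $T^{12}$ vertices each. Call this vertex set $H$, let $\nu=|H|$, and fix a root $o$ in layer $0$. Give each vertex $v$ outside the last layer $T$ edges $(v,i)$, whose endpoints $c_i(v)$ are chosen independently and uniformly in the next layer.

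For $1\le s\le T$, the probability that some $s$ vertices span at least $3s/2$ edges is at most
\[
\nu^s\big(sT\cdot sT^{-12}\big)^{3s/2}\le\big(2T^{-1/2}\big)^s.
\]
These bounds sum to less than one. Fix an outcome in which no such set exists.

Labels belong to $\Sigma=\{0,\dots,T\}$. A vertex $v$ with label $z_v$ is \emph{active} if $v=o$, or if $z_v\ne0$ and $v$ is not in the last layer. The edge $(v,i)$ is \emph{faulty} if $v$ is active, $i\ne z_v$, and $c_i(v)$ is not active.

\begin{lemma}\label{lem:adv}
An adversary can answer any adaptive sequence of fewer than $T/4$ requests for labels so that no edge between requested vertices is faulty.
\end{lemma}

\begin{proof}
The adversary maintains a labelled set $U$, initially empty. On a request, it adds the requested vertex. It then repeatedly adds any vertex that has two outgoing edges into the current set. After $q\ge1$ requests we have $|U|<4q$. Otherwise the first $4q$ vertices added would span at least $6q$ edges. In particular, $|U|<T$.

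Label the new vertices in increasing order of layer. Call $v$ \emph{required} if $v=o$, or if $v=c_i(w)$ for some active $w\in U$ and some $i\ne z_w$. A new vertex has at most one outgoing edge into the old set $U$. If it is required, label it by the index of that edge, or by $1$ if there is none. Label all other new vertices $0$.

Every required vertex is joined to $o$ by a directed path within $U$. It is therefore not in the last layer, and so is active. Thus no edge of $U$ entering a new vertex is faulty. By the choice of labels, neither is any edge from a new vertex to an old one.
\end{proof}

\subsubsection{The decision graph}

Let $m=\nu^5$ and $[m]=\{1,\dots,m\}$. The main states are the pairs $(v,j)\in H\times[m]$. Play starts by choosing a state $(o,j)$. From $(v,j)$, a sequence of $\log_2T$ fair coins selects $i\in\{1,\dots,T\}$. The controller then chooses $j'\in[m]$ and passes through a switch $(v,j,i,j')$ to the state $(c_i(v),j')$. States in the last layer lead to the target. Inserting dummy vertices makes this a decision graph of size at most $T^C$, in which we set all other switches to $1$.

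For $x\in[m]^H$, let $\omega^x$ equal $1$ at $(v,j,i,j')$ exactly when $j=x_v$ and $j'=x_{c_i(v)}$. This vector is safe.

For $y\in\Sigma^{H\times[m]}$, let $\omega^y$ equal $0$ at $(v,j,i,j')$ exactly when $(v,i)$ is faulty for the labels $y(v,j)$ and $y(c_i(v),j')$. From an active state, with probability at least $1-1/T$, every open switch leads to another active state. The root is active, and the last layer has no active state. Hence $\val(1)\le1-(1-1/T)^T\le3/4$, and $\omega^y$ is unsafe.

\subsubsection{Proof of Proposition \ref{prop:hard}}

Suppose a circuit as in the statement has depth $\Delta<T/8$. We maintain a node $F$ of the circuit, the set $J\subset H$ of vertices not yet requested, and non-empty sets $A\subset[m]^H$ and $B\subset\Sigma^{H\times[m]}$. They satisfy three conditions.
\begin{enumerate}
\item[(a)] $F(\omega^x)>F(\omega^y)$ for all $(x,y)\in A\times B$.
\item[(b)] For $v\notin J$ and $(x,y)\in A\times B$, the label $y(v,x_v)$ is the adversary's answer $z_v$.
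\item[(c)] The set $A$ projects injectively into $[m]^J$, and we identify it with its image. For $v\in J$, let $A^v$ be the projection that forgets coordinate $v$. Every fibre of $A\to A^v$ has at least $R:=m/(8\nu)$ points.
\end{enumerate}
Initially $F$ is the output, $J=H$, and $A$ and $B$ are the full spaces. The \emph{density} of $A$ is $|A|/m^{|J|}$. Until $F$ is an input, we perform one of two steps.

\medskip
\emph{Request step.} Suppose $|A|<(m/2)|A^v|$ for some $v\in J$. Obtain $z_v$ from the adversary. Call $j\in[m]$ \emph{bad} if less than a fraction $1/(2|\Sigma|)$ of the current set $B$ has $y(v,j)=z_v$. We check below that at most $R/2$ indices are ever bad.

We cover the fibres of $A\to A^v$ greedily, where $j$ covers a fibre if that fibre has a point with $x_v=j$. Some index that is not bad covers at least a fraction $R/(2m)=1/(16\nu)$ of the uncovered fibres. Select it, restrict $B$ to $\{y(v,j)=z_v\}$, and repeat. There are at most $m^\nu$ fibres, so $1+16\nu^2\log m$ selections suffice.

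From each fibre, keep one point whose coordinate $x_v$ was selected, and remove $v$ from $J$. Then (a) and (b) hold. The new set $A$ is identified with $A^v$, so its density more than doubles. Condition (c) persists, because fibres in the other directions project injectively.

\medskip
\emph{Gate step.} Otherwise, $|A|\ge(m/2)|A^v|$ for all $v\in J$. Write $F=G(F_1,F_2)$ with $G$ non-decreasing, and let $t$ be a median of $F_1(\omega^x)$ over $A$.

If at least half of $B$ has $F_1(\omega^y)<t$, keep those $y$ and the $x$ with $F_1(\omega^x)\ge t$, and move to $F_1$. If not, keep the $y$ with $F_1(\omega^y)\ge t$ and the $x$ with $F_1(\omega^x)\le t$. Monotonicity and (a) then force $F_2(\omega^x)>F_2(\omega^y)$, and we move to $F_2$. In both cases at least half of each set remains.

To restore (c), repeatedly delete fibres with fewer than $R$ points. In terms of the set $A$ before this step, that removes at most $R\sum_{v\in J}|A^v|\le|A|/4$ points. The density of $A$ therefore drops by a factor of at most four.

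\medskip
\emph{Bookkeeping.} The density never exceeds one. So there are at most $2\Delta<T/4$ requests, and Lemma \ref{lem:adv} applies. Throughout the process, $B$ occupies a fraction at least $\mathrm e^{-E}$ of its full space, where
\[
E=T+\nu(1+16\nu^2\log m)\log(2|\Sigma|).
\]
Let $y$ be uniform on $B$. The relative entropies of its coordinates with respect to the uniform law sum to at most $E$. By Pinsker's inequality, a bad index contributes at least $1/(2|\Sigma|^2)$. The number of bad indices is thus at most $2|\Sigma|^2E\le CT^2\nu^3\log^2T$. For large $T$, this is less than $\nu^4/16=R/2$, as required.

\medskip
\emph{Conclusion.} By (a), the process ends at a switch $(v,j,i,j')$ which is $1$ in every $\omega^x$, $x\in A$, and $0$ in every $\omega^y$, $y\in B$. Hence $x_v=j$ and $x_{c_i(v)}=j'$ throughout $A$. By (c), both $v$ and $c_i(v)$ have been requested. By (b), the edge $(v,i)$ is faulty for the adversary's answers. This contradicts Lemma \ref{lem:adv}.\qed

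\subsection{Proof of the lower bound in Theorem \ref{thm:general}}\label{s:gkr}

We use the following published result.

\begin{theorem}[Goldwasser, Kalai and Rothblum \cite{GKR}]\label{thm:gkr}
Every language in $\mathsf P$ has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space, reading its coins and the prover's messages once. The optimal acceptance probability is $1$ for words in the language, and at most $1/2$ for all other words.
\end{theorem}

We may assume that each step of the verifier reads one input bit and one prover bit, and then tosses a coin. Fix the input length. The polynomially many time-stamped configurations, ordered by time, will be the choice vertices.

A non-halting configuration has four chance successors, one for each choice of a prover bit and a guess of the input bit. The switch is $1$ exactly when the guess is correct, and the two outgoing edges follow the coin. A halting configuration leads to the target through a switch that is $1$ exactly when it accepts. Configurations at the time limit count as halting.

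The graph depends only on the input length, and each switch is a constant, an input bit or its negation. As the coins are public, $\val(1)$ is the optimal acceptance probability. Words in the language therefore give safe vectors, and all other words give unsafe ones.

Apply this to the circuit value problem. Every circuit with $n$ nodes is a restriction of that problem at input length $O(n\log n)$, and the associated graph has at most $n^C$ vertices. Lemma \ref{lem:circ} gives $\mathsf D(n)\le C(\dep(n^{-C})+\log n)^C$.\qed

\subsection{Proof of Theorem \ref{thm:exp}}

Let $\mathcal L$ be an $\mathsf{EXP}$-complete language. Padding each word $w$ to length $2^{\mathrm{poly}(|w|)}$ gives a language in $\mathsf P$. Section \ref{s:gkr} then provides a decision graph with $2^{\mathrm{poly}(|w|)}$ vertices, and a switch vector that is safe if $w\in\mathcal L$ and unsafe otherwise.

Number the vertices by the binary codes of their configurations, with the time stamp first. Each chance vertex directly follows its configuration, and unused codes count as rejecting configurations. The type, switch and successors of a vertex, and the predecessor of a chance vertex, are then computable in time polynomial in $|w|$. A height determines its edge, so membership in $S$ is also decidable in polynomial time. The penalty $p_w$ has at most $2^d$ non-zero terms at any point. It is thus polynomial-time computable, uniformly in $w$.

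\medskip
Work in the coordinates in which $[-2,2]^d\subset\Dc$. Let $j$ be the integer with binary expansion $1w$. Choose a closed dyadic interval $I_w\subset(1/(j+1),1/j)$ of length $\ell_w\ge cj^{-2}$, and let $\Theta_w$ be the homothety from $I_w^d$ onto $[-2,2]^d$. With $h_w$ the mesh of Section \ref{s:wire} for this graph, put
\[
f_0=-\sum_w\big(\ell_wh_w^6\big)^{|w|}\,p_w\circ\Theta_w,\qquad x_w=\Theta_w^{-1}(x_*).
\]
The terms have disjoint supports. For each $i$, their $C^i$ norms are at most $C_i(\ell_wh_w^6)^{|w|-i}$, which tends to zero. Hence $f_0\in C_c^\infty(\Dc)$. To evaluate $f_0$ within $2^{-m}$, only words of length at most $m$ matter, and the first coordinate of the point identifies the only relevant word. So $f_0$ is polynomial-time computable.

If $w\in\mathcal L$, follow the safe strategy to a face of $I_w^d$, and then diffuse parallel to that face. One coordinate stays in $I_w$, so the process meets no other cube, and $u(x_w)=0$. If $w\notin\mathcal L$, then $f_0\le0$ and the rescaled Lemma \ref{lem:sound} give
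\[
u(x_w)\le-c\,\ell_w^2h_w^5\big(\ell_wh_w^6\big)^{|w|}\le-2^{-\mathrm{poly}(|w|)}.
\]
This proves $\mathsf{EXP}$-hardness. By the time hierarchy theorem, $\mathsf P\ne\mathsf{EXP}$, so there is no polynomial-time algorithm.

\medskip
Finally, suppose the NOs in the last assertion exist. For words of length $\ell$, take one of accuracy $2^{-\mathrm{poly}(\ell)}$. Its size, and hence its depth, is polynomial in $\ell$. The estimates in Lemma \ref{lem:circ} also bound its sensitivity to its parameters. We may therefore round them to $\mathrm{poly}(\ell)$ digits and use Riemann sums on a dyadic grid of mesh $2^{-\mathrm{poly}(\ell)}$ in $B_1$.

Evaluate these nested sums depth first, recomputing each value when it is needed. This decides $\mathcal L$ in polynomial space, with the rounded parameters as advice. Thus $\mathsf{EXP}\subset\mathsf{PSPACE}/\mathrm{poly}$, which by a theorem of Karp and Lipton \cite{KL} implies $\mathsf{EXP}=\mathsf{PSPACE}$.\qed

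\end{document}
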